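# On the Aubin property of solution maps to large random variational systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-ample parameterizations, the directional criterion of Gfrerer and Outrata can certify the Aubin property where the classical coderivative criterion cannot. We measure this gain on large systems with Jacobian $I+\sigma V$, $V$ Gaussian, at a solution with zero multiplier. The constraints are uniformly nondegenerate Lorentz and Löwner cone constraints whose tangent cone has statistical dimension $(\vartheta+o(1))n$, $\vartheta>0$. With $o(n)$ Gaussian parameter directions, the following holds with high probability. For $\sigma<\vartheta^{-1/2}$ the directional criterion is fulfilled and the Lipschitz modulus is bounded independently of $n$. For $\sigma>\vartheta^{-1/2}$ the modulus is at least $\sqrt n/\log n$. If the tangent cone is itself a product of nonpolyhedral Lorentz and Löwner cones, the Aubin property is lost for $\sigma>\sqrt2$, while the classical criterion already fails throughout $1<\sigma<\sqrt2$.

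---

We study the solution map $S:\mathbb R^l\rightrightarrows\mathbb R^n$ of the generalized equation (GE)

$$0\in H(p,x)+\hat N_\Gamma(x),\qquad \Gamma=g^{-1}(D),\tag{1}$$

around a reference pair $(\bar p,\bar x)\in\operatorname{gph}S$, where $H$ is $C^1$ and $g$ is $C^2$.

Under canonical perturbations, the Aubin property is equivalent to strong regularity for polyhedral [DR96] and $C^2$-cone reducible [MS25] convex sets. For non-ample parameterizations, Gfrerer and Outrata [GO16, GO17] found a directional criterion. They showed by low-dimensional examples that it improves the classical one [M06]. This leaves two questions. Is the improvement confined to special data? And how far is the directional criterion from being necessary?

We answer both questions for large systems with Jacobian $I+\sigma V$, under assumptions A1–A3 below. With $o(n)$ Gaussian parameter directions, the directional criterion succeeds up to the exact threshold at which dimension-free Lipschitz stability ends (Theorem 3). This threshold is

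$$\sigma^2\delta(K)=n,$$

where $\delta(K)$ is the statistical dimension of $K=T_\Gamma(\bar x)$. With $n$ Gaussian parameter directions, such stability is lost as soon as $\sigma>1$.

The statistical dimension is known to locate phase transitions of random *convex* problems [ALMT14]. Our systems are non-monotone once $\sigma>1/\sqrt2$. For the orthant and one right-hand side, they describe Lotka–Volterra equilibria. There the value $\sqrt2$ was predicted by the cavity method [B17], and the monotone range is treated in [CMN23]. Our subject is general cones and whole subspaces of right-hand sides. The second feature is a real difficulty: the threshold for solvability holds for every closed convex cone (Theorem 1), but the result on the Aubin property does not (see the Example).

The Kac–Rice approach to equilibria of random systems is taken from works such as [FK16]. The idea of applying a Gaussian comparison inequality after conditioning on a solution appears in [CFM23].

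**Outline**

(i) Setting and tools;
(ii) The threshold for arbitrary convex cones;
(iii) Lipschitzian inverses of the normal map;
(iv) The threshold for the Aubin property;
(v) Conclusion.

## Ad (i) Setting and tools

A vector or matrix with $n$ rows is called *Gaussian* if its entries are independent $N(0,1/n)$ variables, and *standard Gaussian* if they are $N(0,1)$. "W.h.p." means with probability tending to $1$ as $n\to\infty$. Positive constants $c,C$ do not depend on $n$, and $n$ is always assumed large.

For a closed convex cone $K\subset\mathbb R^n$ let $P$ be the projection onto $K$. The *statistical dimension* of $K$ is $\delta(K)=n\,\mathbb E\|P\gamma\|^2$, with $\gamma$ Gaussian. Self-dual cones have $\delta(K)=n/2$.

**Definition.** A *product cone* is a Cartesian product of Lorentz cones and Löwner cones $\mathbb S^r_+$, the latter with the Frobenius norm. Half-lines ($r=1$) are allowed. A cone is *$\chi$-admissible* if it equals $M^{-1}(D)$, where $D$ is a product cone and $M$ is surjective with ratio of extreme singular values at most $\chi$.

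**Assumptions.** The numbers $\sigma,\chi,\vartheta>0$ are fixed.

**A1:** $D$ is a product cone, $g(\bar x)=0$, and $M=\nabla g(\bar x)$ is as in the Definition. Put $K=M^{-1}(D)$.

**A2:** $H(\bar p,\bar x)=0$, $\nabla_xH(\bar p,\bar x)=A:=I+\sigma V$ and $\nabla_pH(\bar p,\bar x)=-B$, where $V$ is Gaussian and $B$ is independent of $V$.

**A3:** $\delta(K)/n\to\vartheta$.

Choose a local $C^2$ diffeomorphism $\varphi$ with $\varphi(0)=\bar x$, $\nabla\varphi(0)=I$ and $g(\varphi(u))=Mu$. Then (1) becomes $0\in\nabla\varphi(u)^TH(p,\varphi(u))+N_K(u)$. This changes neither $A$, $B$, nor the Lipschitz modulus $\operatorname{lip}S$ at the reference pair. So we may assume that $\Gamma=K$ and $(\bar p,\bar x)=(0,0)$. We put $\operatorname{lip}S=\infty$ if the Aubin property fails.

Since $\operatorname{gph}N_K$ is a closed cone, [GO17, Theorem 5] says that $S$ has the Aubin property if the following two conditions hold.

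- **(D1)** The GE $Bq\in Au+N_K(u)$ is solvable for each $q$.
- **(D2)** For each nonzero solution pair $(q,u)$, the relation $0\in A^Tv+D^*N_K(u,Bq-Au)(v)$ implies $v=0$.

Here $D^*$ is the limiting coderivative. The classical criterion requires

$$0\in A^Tv+D^*N_K(0,0)(v)\ \Rightarrow\ B^Tv=0.\tag{2}$$

We work with Robinson's normal map $F(z)=z+\sigma VPz$, for which $(A+N_K)^{-1}=P\circ F^{-1}$. The function $\|P\cdot\|$ is sublinear, and

$$\langle x,z\rangle\le\langle x,Pz\rangle\quad(x\in K),\qquad \langle Pz,Pz-Pz'\rangle\le\langle Pz,z-z'\rangle.\tag{3}$$

Almost everywhere, $Q=\nabla P(z)$ exists, is symmetric, and satisfies $0\preceq Q\preceq I$ and $QPz=Pz$.

We use Gaussian concentration freely. We also use Gordon's inequality [G88] in the following form, cf. [TOH15]. If $f,x$ are continuous $\mathbb R^n$-valued maps on a compact set and $\gamma_1,\gamma_2$ are independent Gaussian vectors, then

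$$\Pr\{\min\|f+\sigma Vx\|<\eta\}\le2\Pr\Big\{\min\big(\big\|f-\sigma\|x\|\gamma_1\big\|-\sigma\langle\gamma_2,x\rangle\big)\le\eta\Big\}.\tag{4}$$

Finally, we need a Kac–Rice formula for Lipschitz data.

**Lemma 1.** *Let $\gamma\in\mathbb R^n$ and $W\in\mathbb R^{n\times m}$, $m\ge n$, be independent and Gaussian. Let $e$ be a locally Lipschitz map from an open set $\Omega\subset\mathbb R^n$ into the unit sphere of $\mathbb R^m$. With $e=e(\gamma)$, put*

$$W^\sharp=W(I-ee^T)-\gamma e^T,\qquad \Delta=\det(I+W\nabla e(\gamma)).$$

*Then, for each Borel set $\mathcal A\subset\Omega\times\mathbb R^{n\times m}$,*

$$\mathbb E\,\#\{\zeta\mid \zeta+We(\zeta)=0,\ (\zeta,W)\in\mathcal A\}=\mathbb E\big[1_{\mathcal A}(\gamma,W^\sharp)|\Delta|\big].$$

*Moreover, with $s_k$ the $k$-th elementary symmetric function of the eigenvalues,*

$$\mathbb E[\Delta\,|\,\gamma]=1,\qquad \mathbb E[\Delta^2\,|\,\gamma]=\sum_{k=0}^n\frac{k!}{n^k}s_k(\nabla e^T\nabla e)\le\sum_{k=0}^n\Big(\frac{\|\nabla e\|_F^2}{n}\Big)^k.\tag{5}$$

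*Proof.* The map $\Theta(\gamma,W)=(We,W^\sharp)$ is locally Lipschitz and preserves the Euclidean norm, hence the Gaussian density. The preimages of $(\gamma',W')$ correspond one-to-one to the zeros of $\zeta+W'e(\zeta)$.

For frozen $e$, the map $\Theta$ is an orthogonal map $O$, and the first component of $O^{-1}(\gamma',W')$ is $-W'e$. Since $e$ depends only on $\gamma$, the matrix $O^{-1}\nabla\Theta$ is block triangular, with the identity as its $W$-block. Differentiating $W^\sharp e=-\gamma$ shows that its $\gamma$-block is $I+W^\sharp\nabla e$. This equals $I+W\nabla e$, because $e^T\nabla e=0$. The area formula gives the first assertion.

By the singular value decomposition, we may replace $W\nabla e$ in $\Delta$ by a square Gaussian matrix times a diagonal one. Expand in principal minors. These are orthogonal in $L^2$, and a Gaussian minor of order $k\geq1$ has mean $0$ and second moment $k!/n^k$. This gives (5). ∎

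## Ad (ii) The threshold for arbitrary convex cones

**Theorem 1.** *Let $K=K_n\subset\mathbb R^n$ be arbitrary closed convex cones, and let $y$ be Gaussian and independent of $V$.*

*(a) Suppose that $\sigma^2\delta(K)\le\kappa_0^2n$ with $\kappa_0<1$. There is $c=c(\sigma,\kappa_0)>0$ such that, with probability at least $1-e^{-cn}$,*

$$\|F(z)\|\ge c\|z\|\quad\text{for all }z,\qquad \deg F=1.\tag{6}$$

*The GE $y\in Ax+N_K(x)$ has exactly one solution with probability at least $1-2e^{-cn}$.*

*(b) Suppose that $\liminf\sigma^2\delta(K)/n>1$. Then w.h.p. this GE has no solution with $\|x\|\le\sqrt n/\log n$. If, moreover, $K$ is a product cone without polyhedral factors, then w.h.p. it has no solution at all.*

In the situation of (a), put $\kappa=(1+\kappa_0)/2$. The following lemma, which concerns a deterministic $y$, is the key to both this and the next section.

Fix $y$ with $\|y\|\le1$ and $R\ge1$. For independent Gaussian vectors $\gamma_0,\gamma_1,\gamma_2$ and $\xi\in\mathbb R^3$ write

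$$\gamma(\xi)=\xi_0\gamma_0+\xi_1\gamma_1+\xi_2\gamma_2,\qquad x_\xi=P(y+\sigma\gamma(\xi)).$$

Call the triple *$\eta$-typical* if

$$\|\gamma(\xi)\|\le2\|\xi\|,\qquad \sigma\|P\gamma(\xi)\|\le\kappa\|\xi\|\qquad\text{for all }\xi,$$

$$|\langle x_\xi,\gamma(\xi')\rangle|\le\eta\|\xi'\|\qquad\text{whenever }\xi\perp\xi',\ \|\xi\|\le(1+\sigma)R+1.$$

For fixed $\eta>0$ this holds w.h.p., uniformly in $K$ and $y$. Indeed, $\sigma\mathbb E\|P\gamma_0\|\le\kappa_0$, and $\gamma(\xi),\gamma(\xi')$ are independent when $\xi\perp\xi'$. So concentration and a finite net in $(\xi,\xi')$ suffice.

Splitting an arbitrary $\xi'$ along $\xi\neq0$ and using (3), we obtain for a typical triple, in the above range of $\xi$,

$$\sigma\langle x_\xi,\gamma(\xi')\rangle\le\mu_\xi\langle\xi,\xi'\rangle+\sigma\eta\|\xi'\|,\qquad \mu_\xi:=\frac{\sigma\langle x_\xi,\gamma(\xi)\rangle}{\|\xi\|^2}\le\kappa\frac{\|x_\xi\|}{\|\xi\|}.\tag{7}$$

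**Lemma 2.** *Let the triple be $\eta$-typical, $\eta\le1$. Let $\|z\|\le R$ and $x=Pz$, and let $\xi\in\mathbb R^2\times\{0\}$ satisfy $\|\xi\|=\|x\|$. Put $r=z-y-\sigma\gamma(\xi)$. Then*

$$\|r\|\le\sigma\langle\gamma_2,x\rangle+\eta\quad\Rightarrow\quad\|r\|\le\frac{2(1+\sigma)}{1-\kappa}\,\eta.$$

*Proof.* Assume $r\ne0$. Put $T=\|r\|/2$, $\tilde\xi=\xi+(0,0,T)$, $\tilde x=x_{\tilde\xi}$ and $\lambda=\|\tilde x\|/\|\tilde\xi\|$. The points $z$ and $y+\sigma\gamma(\tilde\xi)$ differ by $r-\sigma T\gamma_2$. Apply (3) to them in both orders. The hypothesis and (7) give

$$\langle x,x-\tilde x\rangle\le\langle x,r\rangle-2T^2+T\eta,$$

$$\langle\tilde x,\tilde x-x\rangle\le-\langle\tilde x,r\rangle+\kappa\lambda T^2+\sigma T\eta.$$

If $\lambda\le1$, add these inequalities and put $x'=\tilde x$. If $\lambda>1$, divide the second by $\lambda$ before adding, and put $x'=\tilde x/\lambda$. In the latter case the left-hand side is

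$$\|x-x'\|^2+(\lambda-1)\langle x',x'-x\rangle\ge\|x-x'\|^2,$$

because $\|x'\|=\|\tilde\xi\|\ge\|x\|$. In both cases $d=\|x-x'\|$ satisfies

$$d^2\le2Td-2T^2+\kappa T^2+(1+\sigma)T\eta.$$

Since $2Td-d^2\le T^2$, we get $(1-\kappa)T\le(1+\sigma)\eta$. ∎

*Proof of Theorem 1(a).* Apply (4) on the unit sphere with $f=z$ and $x=Pz$. Suppose that the triple is $\eta$-typical for $y=0$, $R=1$, and that the auxiliary expression is at most $\eta$ at some $z$. Lemma 2 gives $z=\sigma\|Pz\|\gamma_1+O(\eta)$. Hence $\|Pz\|\le\kappa\|Pz\|+O(\eta)$, and so $z=O(\eta)$. This is impossible for small $\eta$.

Thus $\min_{\|z\|=1}\|F(z)\|\ge\eta$ w.h.p. This minimum is Lipschitz in $V$, so it exceeds $\eta/2$ with probability at least $1-e^{-cn}$. The same $\eta$ works for every smaller value of $\sigma$. A finite grid in $[0,\sigma]$, together with $\Pr\{\|V\|>3\}\le e^{-cn}$, gives a homotopy from $F$ to the identity without zeros on the sphere. This proves (6).

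Let $N$ be the number of solutions for Gaussian $y$. By (6) it remains to show that $\mathbb EN\le1$.

First let $K$ be polyhedral, and let $\Phi$ be a face with linear hull $E$ and normal cone $N_\Phi$. Almost surely there is exactly one $x\in E$ with $y-Ax\in E^\perp$. The law of $(x,y-Ax)$ is invariant under separate orthogonal maps of $E$ and $E^\perp$. Hence the probability of a solution in $\operatorname{ri}\Phi$ is the Gaussian measure of $\operatorname{ri}\Phi+N_\Phi$. These sets partition $\mathbb R^n$, so $\mathbb EN=1$.

A general $K$ is a limit of polyhedral cones, whose normal maps converge to $F$ locally uniformly. By the area formula, almost surely $F$ has an invertible derivative at every point of $F^{-1}(y)$. Such points have local degree $\pm1$ and persist under the approximation. Fatou's lemma gives $\mathbb EN\le1$. ∎

*Proof of Theorem 1(b).* Substitute

$$\zeta=\frac{z}{\sqrt{1+\sigma^2\|Pz\|^2}},\qquad w=1-\sigma^2\|P\zeta\|^2=\frac1{1+\sigma^2\|Pz\|^2},\qquad e(\zeta)=(\sigma P\zeta,\sqrt w).$$

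Then $F(z)=y$ becomes $\zeta+[V,-y]\,e(\zeta)=0$ on $\{w>0\}$.

Let $\theta_i$ be the eigenvalues of $\nabla P(\zeta)$. Those of $\nabla e^T\nabla e$ are $\sigma^2\theta_i^2$, except that the one belonging to $P\zeta$ is divided by $w$. Put $a_k=\sigma^2k/n$. For $1\le k\le n$ we have $s_k(\theta^2)\le a_k^{-k}\prod_i(1+a_k\theta_i^2)$ and $k!\le C\sqrt n\,(k/\mathrm e)^k$. Therefore (5) yields

$$\mathbb E[|\Delta|\,|\,\zeta]\le Cn^{1/4}w^{-1/2}\sum_{k=0}^n e^{-kw/2}\,e^{-na_k\|P\zeta\|^2/2}\prod_i(1+a_k\theta_i^2)^{1/2}.$$

Integrate over the Gaussian vector $\zeta$. In the $k$-th term substitute $\gamma=\zeta+bP\zeta$, where $1+b=\sqrt{1+a_k}$. This map is bi-Lipschitz with Jacobian $\prod(1+b\theta_i)$. It satisfies $P\gamma=(1+b)P\zeta$ and $\|\gamma\|^2=\|\zeta\|^2+a_k\|P\zeta\|^2$. The eigenvalues of $\nabla P(\gamma)$ are $\theta_i'=(1+b)\theta_i/(1+b\theta_i)$, and

$$\frac{1+a_k\theta_i^2}{(1+b\theta_i)^2}=1-2\beta_k\theta_i'(1-\theta_i'),\qquad\beta_k=\frac b{1+b}.$$

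Put $\Upsilon=\sum_i\theta_i'(1-\theta_i')$ and $w_k=1-\sigma^2\|P\gamma\|^2/(1+a_k)$. By Lemma 1, for $\omega\ge0$ the expected number of solutions with $w>\omega$ is at most

$$Cn^{1/4}\sum_{k=0}^n\mathbb E\Big[1_{\{w_k>\omega\}}\,w_k^{-1/2}\exp\big(-kw_k/2-\beta_k\Upsilon\big)\Big].\tag{8}$$

By concentration of $\|P\gamma\|$, there is $c_0>0$ such that $\Pr\{w_k>0\}\le e^{-cn}$ for $k\le c_0n$. Solutions with $\|x\|\le\sqrt n/\log n$ have $w>\omega:=c\log^2n/n$. For $k>c_0n$ we then have $e^{-k\omega/2}\le e^{-c\log^2n}$. So (8) tends to zero, which proves the first assertion.

For the second, take $\omega=0$. Condition on the direction of $\gamma$. Since $\log\|\gamma\|^2$ has density at most $C\sqrt n$, we get $\mathbb E[1_{\{w_k>0\}}w_k^{-3/4}]\le C\sqrt n$. Also $\beta_k\ge c$ for $k>c_0n$. By Hölder's inequality it suffices to show that $\mathbb Ee^{-t\Upsilon}\le e^{-c(t)n}$ for each $t>0$.

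Now $\Upsilon$ is a sum of independent contributions $\Upsilon_j\ge0$ from factors of dimensions $n_j$. So it suffices to prove

$$\Pr\{\Upsilon_j<cn_j\}\le e^{-cn_j}$$

with an absolute constant $c$. For bounded $n_j$ this holds because $\Upsilon_j>0$ with positive probability.

For a large Lorentz factor, at a point $(t,u)$ with $|t|<\|u\|$ one has $\Upsilon_j=(n_j-2)(1-t^2/\|u\|^2)/4$. The event $|t|>\|u\|/2$ is exponentially unlikely.

For a large Löwner factor of order $r$, scale to a standard Gaussian matrix with eigenvalues $\lambda_i$. Then $\Upsilon_j=\sum_{\lambda_i>0>\lambda_m}\lambda_i|\lambda_m|/(\lambda_i-\lambda_m)^2$. By the semicircle law, with probability at least $1/2$ each of the intervals $\pm[\sqrt r/2,\sqrt r]$ contains $cr$ eigenvalues. By the Hoffman–Wielandt inequality, $\Upsilon_j\ge c'r^2$ within Frobenius distance $c'r$ of this event. Gaussian concentration completes the proof. ∎

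## Ad (iii) Lipschitzian inverses of the normal map

Condition (D2) involves all Jacobians of $P$ near a solution. Here the structure of $K$ is needed. For admissible $K$, the projection is $C^1$ on an open cone with null complement, constructed in the next proof. We call its points *regular*.

Let $\mathcal J(z,\varepsilon)$ be the closed convex hull of the Jacobians at regular points of the open $\varepsilon$-ball around $z$. For $z',z''$ in this ball, $Pz'-Pz''=Q(z'-z'')$ with some $Q\in\mathcal J(z,\varepsilon)$.

**Lemma 3.** *Given $\chi,R\ge1$ and $\eta>0$, there is $\varepsilon>0$ with the following property. Let $K$ be $\chi$-admissible, $\|y\|\le R$, $\tau\in[1/R,R]$ and $z_1=y+\tau\gamma_0$. Then w.h.p. over $\gamma_0$, uniformly in these data,*

$$\mathbb E_{\gamma_1}\sup_{Q\in\mathcal J(z_1,\varepsilon)}\|(Q-\nabla P(z_1))\gamma_1\|^2\le\eta.$$

*Proof.* Multiply all vectors by $\sqrt n$, and let $h$ be standard Gaussian. It suffices to obtain the bound $C\eta n$.

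**1° One factor.** Let $0<\theta<1/2$. Call a point of a factor of dimension $n_j$ *critical* in the following cases.

- Löwner factor of order $r$: at least $\eta r$ eigenvalues lie in $[-\theta\sqrt r,\theta\sqrt r]$.
- Lorentz factor, $n_j\ge3$, at $(t,u)$: either $\|u\|\le\theta\sqrt{n_j}$, or $n_j\le1/\eta$ and $\big||t|-\|u\|\big|\le\theta\sqrt{n_j}$.

Given $L$, one can choose $\theta$ so that the critical set has standard Gaussian measure at most $e^{-Ln_j}$, for factors of all sizes. For Lorentz factors the two events have measures at most $(C\theta)^{n_j-1}$ and $C\theta\sqrt{n_j}$. For Löwner factors, the eigenvalues divided by $\sqrt r$ have density at most

$$C^{r^2}\prod_{i<m}|\mu_i-\mu_m|\,e^{-r\sum\mu_i^2/2}.$$

Bound differences of two small eigenvalues by $2\theta$, and the others by $(1+|\mu_i|)(1+|\mu_m|)$. Integration gives the bound $C^{r^2}(2\theta)^{\eta^2r^2/2}$.

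Next we show that, for a non-critical point $Z_0$ and sufficiently small $\varepsilon_1=\varepsilon_1(\theta,\eta)$, the projection $\Pi$ onto the factor satisfies

$$\mathbb E\sup_{\|Z-Z_0\|\le\varepsilon_1\sqrt{n_j}}\|(\nabla\Pi(Z)-\nabla\Pi(Z_0))h\|^2\le C\eta n_j.\tag{9}$$

Here $Z$ and $Z_0$ are points near which $\Pi$ is smooth.

In the Löwner case put $b=\theta\sqrt r/2$. Write $t_+=f(t)+\rho(t)$, where $f$ is the convolution of $t_+$ with a fixed smooth even mollifier scaled to $[-b,b]$. The Fourier transform of $f''$ has $L^1$-norm $C/b$. Duhamel's formula for the matrix exponential therefore gives

$$\|(\nabla f(Z)-\nabla f(Z_0))h\|_F\le (C/b)\|Z-Z_0\|_F\|h\|_{\rm op}.$$

The function $\rho$ is $1$-Lipschitz and vanishes outside $[-b,b]$. By the divided-difference formula, $\|\nabla\rho(Z)h\|_F^2\le2m\|h\|_{\rm op}^2$, where $m$ counts the eigenvalues of $Z$ in $[-b,b]$. The Hoffman–Wielandt inequality gives $m\le\eta r+4\varepsilon_1^2r/\theta^2$. Since $\mathbb E\|h\|_{\rm op}^2\le Cr$, (9) follows.

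In the Lorentz case $\nabla\Pi(t,u)=\psi I+E$, where $\psi$ is $(1+t/\|u\|)/2$ truncated to $[0,1]$. The matrix $E$ is symmetric, has norm at most $1$, and has range in the span of $(1,0)$ and $(0,u)$. On the ball in (9), both $\psi$ and $u/\|u\|$ vary by at most $C\varepsilon_1/\theta$. Hence the left-hand side of (9) is at most $C(1+\varepsilon_1^2n_j/\theta^2)$. This suffices if $n_j>1/\eta$. Otherwise the ball lies in one smooth piece of $\Pi$, and $\nabla\Pi$ varies on it by at most $C\varepsilon_1/\theta$.

**2° Products.** Suppose that the critical blocks of a point $\zeta_1$ have total dimension at most $\eta n$. They contribute at most $\eta n$ to the expected supremum.

If $\|\zeta-\zeta_1\|\le\varepsilon_2\sqrt n$, the blocks which move by more than $\varepsilon_1\sqrt{n_j}$ have total dimension at most $(\varepsilon_2/\varepsilon_1)^2n$. By Cauchy–Schwarz they contribute at most $(\varepsilon_2/\varepsilon_1)(n\sum h_i^4)^{1/2}$, whichever blocks they are. With $\varepsilon_2=\eta\varepsilon_1$, (9) gives

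$$\mathbb E\sup_{\|\zeta-\zeta_1\|\le\varepsilon_2\sqrt n}\|(\nabla P_D(\zeta)-\nabla P_D(\zeta_1))h\|^2\le C\eta n.\tag{10}$$

Additional factors $\mathbb R$ contribute nothing.

**3° Change of variables.** After scaling and adding such factors, we may assume that $M$ is square with singular values in $[1,\chi]$. Put

$$\Lambda(\zeta)=M^{-1}P_D\zeta+M^T(\zeta-P_D\zeta).$$

By Moreau's decomposition, $P\circ\Lambda=M^{-1}P_D$ and $\Lambda^{-1}(z)=MPz+M^{-T}(z-Pz)$. Both $\Lambda$ and $\Lambda^{-1}$ are $(1+\chi)$-Lipschitz. The regular points are the $\Lambda$-images of the smooth points of $P_D$. For regular $z=\Lambda(\zeta)$ and $z_1=\Lambda(\zeta_1)$,

$$\nabla P(z)-\nabla P(z_1)=\big[M^{-1}-\nabla P(z)(M^{-1}-M^T)\big]\big(\nabla P_D(\zeta)-\nabla P_D(\zeta_1)\big)\nabla\Lambda(\zeta_1)^{-1}.$$

The first factor is bounded. The vector $\nabla\Lambda(\zeta_1)^{-1}h$ has covariance at most $(1+\chi)^2I$, and the supremum in (10) is convex in $h$. So (10) transfers to $P$, with $\varepsilon=\varepsilon_2/(1+\chi)$ and a larger $C$.

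It remains to check the supposition of 2°. The set where it fails has standard Gaussian measure at most $2^ne^{-L\eta n}$. The point $\zeta_1=\Lambda^{-1}(z_1)$ has norm at most $C\sqrt n$ w.h.p. On that ball its density is at most $C^n$ times the standard Gaussian density, with $C=C(\chi,R)$. Choose $L$ large. ∎

**Theorem 2.** *Let $K$ be $\chi$-admissible and $\sigma^2\delta(K)\le\kappa_0^2n$ with $\kappa_0<1$. Let $y$ be a deterministic unit vector with $\|Py\|\ge a>0$. There is $c=c(\sigma,\kappa_0,\chi,a)>0$ such that, with probability at least $1-e^{-cn}$, the full inverse $F^{-1}$ is single-valued and $c^{-1}$-Lipschitz on $y+c\mathbb B$.*

*Proof.* Let $c_1$ be the constant in (6). Put $\kappa_1=(1+\kappa)/2$ and $R=\max\{2/c_1,\ 2+(2\sigma+1)/(1-\kappa)\}$. We will choose, in this order, small constants $\eta$, $\varepsilon\le\eta$ and $\eta_1\le\eta\varepsilon$. The constants $C$ and $O(\cdot)$ do not depend on them.

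Call a matrix $V$ *good at $z_0$* if $\|z_0\|\le R-1$, $F(z_0)=y$, and

$$\|F(z)-y\|\ge\eta_1\qquad\text{for }\|z\|\le R,\ \|z-z_0\|\ge\varepsilon,\tag{11}$$

$$\|F(z)-F(z')\|\ge\eta\|z-z'\|\qquad\text{for }z,z'\in z_0+\varepsilon\mathbb B.\tag{12}$$

There is at most one such $z_0$. We first show that one exists with probability at least $1/2$.

**1° Planting a solution.** Let $\Omega=\{\gamma\mid\sigma\|P\gamma\|<\kappa,\ \|\gamma\|<2\}$, so that $\gamma_0\in\Omega$ w.h.p. For $\gamma_0\in\Omega$, sublinearity shows that $t\mapsto\|P(y+\sigma t\gamma_0)\|-\kappa t$ is nonincreasing. Hence the equation $\|P(y+\sigma t\gamma_0)\|=t$ has a unique solution

$$t=t(\gamma_0)\in\Big[\frac a{1+2\sigma},\frac1{1-\kappa}\Big],$$

and $t(\cdot)$ is Lipschitz with constant $\sigma/(1-\kappa)^2$. Put

$$z_0=y+\sigma t\gamma_0,\qquad x_0=Pz_0,\qquad e=x_0/t,\qquad V^\sharp=V(I-ee^T)-\gamma_0e^T.$$

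The normal map $F^\sharp$ of $V^\sharp$ satisfies $F^\sharp(z_0)=y$. Since $\gamma_0=(z_0-y)/(\sigma\|Pz_0\|)$ is a locally Lipschitz function of $z_0$, the point $z_0$ is almost surely regular.

For $x=\alpha e+x_\perp$ with $x_\perp\perp e$ we have $V^\sharp x=-\alpha\gamma_0+Vx_\perp$. We apply (4) conditionally on $\gamma_0$, and may assume that the triple $(\gamma_0,\gamma_1,\gamma_2)$ is $\eta_1$-typical. Since $x_0=x_{\bar\xi}$ for $\bar\xi=(t,0,0)$, this includes $\langle e,\gamma_i\rangle=O(\eta_1)$ for $i=1,2$.

**2° Property (11) for $V^\sharp$.** Let $\|z\|\le R$, $x=Pz=\alpha e+x_\perp$ and $\xi=(\alpha,\|x_\perp\|,0)$. Suppose that the auxiliary expression in (4) satisfies

$$\|z-y-\sigma\gamma(\xi)\|-\sigma\langle\gamma_2,x_\perp\rangle\le\eta_1.$$

Lemma 2 gives $z=y+\sigma\gamma(\xi)+O(\eta_1)$, so $x=x_\xi+O(\eta_1)$. Since $\|x_\xi\|\ge a-2\sigma\|\xi\|$, the number $\|\xi\|=\|x\|$ is bounded below. Thus $\mu_\xi,\mu_{\bar\xi}\le\kappa_1$. Note also that $\langle x,x_0\rangle=\langle\xi,\bar\xi\rangle$. By (3) and (7),

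$$\langle\xi,\xi-\bar\xi\rangle=\langle x,x-x_0\rangle\le\langle x,z-z_0\rangle\le\mu_\xi\langle\xi,\xi-\bar\xi\rangle+C\eta_1.$$

Hence $\langle\xi,\xi-\bar\xi\rangle\le C\eta_1$. Exchanging the two points gives $\langle\bar\xi,\bar\xi-\xi\rangle\le C\eta_1$. Adding, we get $\|\xi-\bar\xi\|^2\le C\eta_1$. So $\|z-z_0\|\le C\sqrt{\eta_1}<\varepsilon$ for small $\eta_1$. By (4), $V^\sharp$ satisfies (11) w.h.p.

**3° Property (12) for $V^\sharp$.** By concentration there are deterministic numbers $t_n$ with $t-t_n\to0$ in probability. Put $z_1=y+\sigma t_n\gamma_0$. Then w.h.p. $\mathcal J:=\mathcal J(z_0,\varepsilon)\subset\mathcal J(z_1,2\varepsilon)$.

Choose $\varepsilon$ by Lemma 3 with accuracy $\eta^3$ and radius $2\varepsilon$. The matrix $\nabla P(z_1)$ is independent of $\gamma_1,\gamma_2$. So by Markov's inequality, outside an event of probability $3\eta$,

$$\|(Q-Q')\gamma_i\|\le2\eta\quad(i=1,2),\qquad|\langle Q\gamma_2,\gamma_j\rangle|\le3\eta\quad(j=0,1)\tag{13}$$

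for all $Q,Q'\in\mathcal J$.

Take $\tau=\varepsilon/(4+4\sigma)$ and $\xi=(t,\tau,0)$. Then $x_\xi-x_0=\sigma\tau Q\gamma_1$ for some $Q\in\mathcal J$, and $\mu_\xi\le\kappa+C\varepsilon$. Hence (7) gives $\sigma^2\langle Q\gamma_1,\gamma_1\rangle\le\kappa+C\eta$. By (13) this extends to all of $\mathcal J$, and the same argument applies to $\gamma_2$. Thus

$$\sigma^2\|Q\gamma_i\|^2\le\sigma^2\langle Q\gamma_i,\gamma_i\rangle\le\kappa+C\eta<\kappa_1\qquad(Q\in\mathcal J,\ i=1,2).\tag{14}$$

Moreover, the identity $\nabla P(z)Pz=Pz$ implies $\|Qe-e\|\le\varepsilon/t$ on $\mathcal J$.

Apply (4) to $h+\sigma V^\sharp Qh$, indexed by $\|h\|=1$ and $Q\in\mathcal J$. Write $Qh=\alpha e+d_\perp$, $\beta=\|d_\perp\|$ and $r=h-\sigma\alpha\gamma_0-\sigma\beta\gamma_1$. Suppose that $\|r\|\le\sigma\langle\gamma_2,d_\perp\rangle+\eta$. By (13) and (14),

$$\|r\|\le\sigma\langle Q\gamma_2,h\rangle+C\eta\le\sqrt{\kappa_1}\,\|r\|+C\eta,$$

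so $r=O(\eta)$. Next,

$$\alpha=\langle Qe,h\rangle=\sigma\langle e,\gamma_0\rangle\alpha+O(\eta).$$

By (3), $\sigma\langle e,\gamma_0\rangle\le\kappa$, so $\alpha=O(\eta)$. Finally, $\beta\le\|Qh\|\le\sqrt{\kappa_1}\,\beta+C\eta$, so $\beta=O(\eta)$. Altogether $h=O(\eta)$, which is impossible for small $\eta$. Hence $V^\sharp$ satisfies (12) with probability at least $1-C\eta$.

**4° Removing the planting.** Let $Q_0=\nabla P(z_0)$ and $\Omega_1=\{\gamma_0\in\Omega\mid\sigma^2\operatorname{tr}Q_0\le\kappa_1n\}$. The quantity $\langle Q_0\gamma_1,\gamma_1\rangle$ concentrates at $\operatorname{tr}Q_0/n$. So (14) gives $\Pr(\Omega_1)\ge1-C\eta$.

From $e=P(y/t+\sigma\gamma_0)$ we see that $\nabla e-\sigma Q_0$ has rank at most one and bounded norm. By (5), $\mathbb E[\Delta^2\,|\,\gamma_0]\le C$ on $\Omega_1$.

Let $\mathcal E$ be the event that $\gamma_0\in\Omega_1$ and $V^\sharp$ is good at $z_0$. A matrix is good at no more than one point, and $z_0$ determines $\gamma_0$. So Lemma 1 and Cauchy–Schwarz give

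$$\Pr\{V\text{ is good}\}\ge\mathbb E[1_{\mathcal E}|\Delta|]\ge\mathbb E[1_{\Omega_1}\Delta]-\mathbb E[1_{\Omega_1\setminus\mathcal E}|\Delta|]\ge1-C\sqrt\eta\ge\tfrac12.$$

**5° Amplification.** Put $\varrho=\eta_1/(2R+2)$. By Gaussian concentration and Theorem 1, with probability at least $1-e^{-cn}$ the matrix $V$ satisfies (6) and $\sigma\|V-V'\|\le\varrho$ for some good $V'$. Let $F'$ and $z_0$ belong to $V'$, and let $\|\tilde y-y\|\le\varrho$.

On $R\mathbb B$ the maps $F-\tilde y$ and $F'-y$ differ by at most $\eta_1/2$. By (6) and (11), all solutions of $F(z)=\tilde y$ lie in $z_0+\varepsilon\mathbb B$. There $F$ satisfies (12) with $\eta/2$, which gives uniqueness and the Lipschitz estimate. The injective map $F'$ has degree $\pm1$ at $y$ on this ball. By (11) and homotopy invariance, a solution exists. ∎

## Ad (iv) The threshold for the Aubin property

**Theorem 3.** *Assume A1–A3 and $l\ge1$. The following assertions hold simultaneously for all $H$ satisfying A2.*

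*(a) Let $\sigma<\vartheta^{-1/2}$ and $a>0$. There are $c,C>0$, depending only on $\sigma,\vartheta,\chi,a$, with the following property. If $l\le cn$ and $B$ is any injective matrix with*

$$\|PBq\|\ge a\|Bq\|\qquad\text{for all }q,\tag{15}$$

*then with probability at least $1-e^{-cn}$ conditions (D1), (D2) hold, and $S$ has a single-valued localization $s$ satisfying*

$$\|s(p)-s(p')\|\le C\|B(p-p')\|.$$

*In particular, for Gaussian $B$ and $l=o(n)$, w.h.p. the directional criterion holds and $\operatorname{lip}S\le C$.*

*(b) Let $\sigma>\vartheta^{-1/2}$ and let $B$ be Gaussian. Then w.h.p. $\operatorname{lip}S\ge\sqrt n/\log n$. If $K$ is a product cone without polyhedral factors, then w.h.p. $S$ does not have the Aubin property.*

*(c) Let $\sigma>1$ and let $B$ be Gaussian. If $\liminf l/n>1-\vartheta$, then w.h.p. $\operatorname{lip}S\ge\sqrt n/\log n$.*

*(d) Let $K$ be a product cone, $1<\sigma<\sqrt2$, and let $B$ be Gaussian. Then w.h.p. $A+N_K$ is not metrically regular at $(0,0)$, and the classical condition (2) fails.*

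*Proof.* (a) Apply Theorem 2 to a sufficiently fine net of the unit sphere of $\operatorname{rge}B$, with at most $C^l$ points. For $l/n$ small, a union bound and homogeneity give the following with the required probability: (6) holds, and $F^{-1}$ is single-valued and $c^{-1}$-Lipschitz on $y+c\|y\|\mathbb B$ for every $y\in\operatorname{rge}B$.

Condition (D1) follows. By (6), a nonzero solution pair has $q\ne0$. Then $(A+N_K)^{-1}$ is Lipschitz near $Bq$, and the Mordukhovich criterion [M06] gives (D2). Hence $S$ has the Aubin property.

Write $H=Ax-Bp+E(p,x)$, where $E(0,0)=0$ and $\nabla E(0,0)=0$. If $x\in S(p)$, then $z=x-H(p,x)$ satisfies $x=Pz$ and $F(z)=Bp-E(p,x)$. Near the origin, (6) and the injectivity of $B$ give $\|x\|\le2\|Bp\|/c$ and $E(p,x)=o(\|Bp\|)$.

Let also $x'\in S(p')$, with $(p',x')$ near the origin. If $\|B(p-p')\|\le c\|Bp\|/4$, then $F(z)$ and $F(z')$ both lie in $Bp+c\|Bp\|\mathbb B$. Hence

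$$c\|x-x'\|\le\|B(p-p')\|+\|E(p,x)-E(p',x')\|\le2\|B(p-p')\|+\tfrac c2\|x-x'\|.$$

Otherwise $\|x\|+\|x'\|\le C\|B(p-p')\|$. This proves single-valuedness and the estimate.

For Gaussian $B$ with $l=o(n)$, concentration and a net show that w.h.p. $\|Bq\|\le2$ and $\|PBq\|\ge\sqrt\vartheta/2$ for all unit $q$. So $B$ is injective and (15) holds with $a=\sqrt\vartheta/4$.

(b) Suppose that $S$ has the Aubin property, and let $q$ be the first coordinate vector. Rescaling points of $S(tq)$ as $t\searrow0$ gives a solution of $Bq\in Au+N_K(u)$ with $\|u\|\le\operatorname{lip}S$. Apply Theorem 1(b).

(c) The subspace $A^{-1}\operatorname{rge}B$ is uniformly distributed. By [ALMT14, Theorem I], a uniformly distributed $l$-dimensional subspace shares a ray with a closed convex cone $K'$ w.h.p. if $(l+\delta(K')-n)/\sqrt n\to\infty$. Apply this to polyhedral cones generated by interior points of $K$ and approximating $K$. Thus w.h.p. $A^{-1}Bq\in\operatorname{int}K$ for some $q$. (For $l\ge n$ this is immediate.)

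Let $x(p)$ be the implicit function defined by $H(p,x)=0$. For small $t>0$ we have $x(tq)\in\operatorname{int}K$, so $S$ coincides with $x(\cdot)$ around $(tq,x(tq))$. Hence $\operatorname{lip}S\ge\|A^{-1}B\|$. Now apply Theorem 1(b) to the cone $\mathbb R^n$.

(d) The largest real eigenvalue of $V$ tends to $1$ in probability ([RS14]; see also [BB20, Theorem 1.3 and Corollary 1.9]). Since $-V$ has the same law, w.h.p. $Au=-\lambda u$ for some $\lambda>0$ and $u\ne0$.

As in the theory of P-transformations [GST04], put $x=Pu$ and $x'=P(-u)$. By self-duality, $u=x-x'$ and $x\perp x'$. The vector $Ax-\lambda x'=Ax'-\lambda x$ therefore lies in both $Ax+N_K(x)$ and $Ax'+N_K(x')$. So $F$ is not injective.

Suppose that $A+N_K$ is metrically regular at $(0,0)$. By homogeneity, $F$ is then an open map. As $F$ is semialgebraic, its generic fibers have bounded cardinality, and by openness all fibers are finite. The local degrees of an open discrete map of $\mathbb R^n$ into itself are nonzero and of one sign [V66]. Since $\vartheta=1/2$, (6) holds w.h.p., and $\deg F=1$ forces $F$ to be injective. This is a contradiction.

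By the Mordukhovich criterion, some $v\ne0$ satisfies the left-hand side of (2). It can be chosen depending on $V$ only, so $B^Tv\ne0$ almost surely. ∎

**Remark.** For $K=\mathbb R^n$ the Aubin property holds almost surely for every $\sigma$. So the growth of the modulus in (b) cannot in general be replaced by outright failure.

Unlike Theorem 1, assertion (a) does not extend to all convex cones, even with four parameters.

**Example.** Let $\sigma>1/\sqrt2$. By the semicircle law we can fix $\vartheta\in(0,\sigma^{-2})$ so that w.h.p. $A+A^T$ has at least $2\vartheta n$ negative eigenvalues. Put $m=\lfloor\vartheta n\rfloor$ and split $\mathbb R^n=\mathbb R^m\times\mathbb R^3\times\mathbb R^{n-m-3}$. Let $v_j=(1,j/N^2,j^2/N^4)$, and let $(u_j)$ be dense in the unit sphere of the last factor. Define

$$K=\mathbb R^m\times\operatorname{cone}\{v_j\pm\tau u_j\mid 1\le j\le N\}.$$

For small $\tau$ we have $m\le\delta(K)\le m+4$. Take $\Gamma=K$ and $H(p,x)=Ax-Bp$, with Gaussian $B$ and $l=4$.

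Eliminating the first $m$ variables replaces $A$ by its Schur complement $A'$, and $B$ by a matrix $B'$ which has a density given $A$. The quadratic form of $A'$ is that of $A$ on a subspace of codimension $m$. It is therefore negative definite on a subspace of dimension at least $\vartheta n$. So there is a unit vector $u$ in the last factor with $\langle u,A'u\rangle<0$ and $u\perp A'v$, where $v=(1,0,0)$. Almost surely $\langle v,A'v\rangle\ne0$. Hence, for large $N$, some $j\le N$ satisfies

$$T:=\langle u_j,A'u_j\rangle-\frac{\langle u_j,A'v_j\rangle\langle v_j,A'u_j\rangle}{\langle v_j,A'v_j\rangle}<0.$$

Choose $\nu\in\mathbb R^3$ with $\langle\nu,v_j\rangle=0>\langle\nu,v_i\rangle$ for $i\ne j$, and put $x_\tau=v_j+\tau u_j$. Almost surely there are parameters $p_\tau$, bounded as $\tau\searrow0$, such that $B'p_\tau-A'x_\tau$ has projection $\nu$ onto $\mathbb R^3+\mathbb Ru_j$.

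For small $\tau$, the point $x_\tau$ is a solution for $p_\tau$. All solutions near $(p_\tau,x_\tau)$ lie in the face generated by $v_j\pm\tau u_j$, and so have the form $\rho x_\tau-\lambda u_j$ with $\lambda\ge0$. Eliminating $\rho$ gives

$$0\le\lambda\ \perp\ T_\tau\lambda+\ell(p-p_\tau)\ge0,$$

where $T_\tau\to T<0$ and $\ell$ is a nonzero linear form. This has no solution when $\ell(p-p_\tau)<0$. So the Aubin property fails at $(p_\tau,x_\tau)$ and, by homogeneity, at the origin.

For each $n$, choose first $N$ large and then $\tau$ small. We obtain deterministic polyhedral cones with $\sigma^2\delta(K)/n\to\sigma^2\vartheta<1$ for which the Aubin property fails w.h.p. △

## Ad (v) Conclusion

For products of nonpolyhedral Lorentz and Löwner cones and $o(n)$ Gaussian parameter directions, Theorem 3 gives w.h.p. the following picture.

- For $\sigma<\sqrt2$, the directional criterion holds and $S$ is locally single-valued, with a modulus bounded independently of $n$.
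- For $1<\sigma<\sqrt2$, this happens although strong regularity and the classical criterion both fail.
- For $\sigma>\sqrt2$, the Aubin property fails, so no criterion can do better.

Under A1–A3 the threshold for dimension-free stability is $\sqrt{n/\delta(K)}$. We have not treated nonzero multipliers or non-Gaussian data. Nor have we determined the exact threshold when $l$ is a fixed proportion of $n$.

## References

[ALMT14] Amelunxen, Lotz, McCoy, Tropp: Living on the edge: phase transitions in convex programs with random data. Inf. Inference 3 (2014), 224–294.

[BB20] Baik, Bothner: The largest real eigenvalue in the real Ginibre ensemble and its relation to the Zakharov–Shabat system. Ann. Appl. Probab. 30 (2020); numbering as in arXiv:1808.02419.

[B17] Bunin: Ecological communities with Lotka–Volterra dynamics. Phys. Rev. E 95 (2017), 042414.

[CFM23] Celentano, Fan, Mei: Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. Ann. Statist. 51 (2023), 519–546.

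[CMN23] Clenet, Massol, Najim: Equilibrium and surviving species in a large Lotka–Volterra system of differential equations. J. Math. Biol. 87 (2023); arXiv:2205.00735.

[DR96] Dontchev, Rockafellar: Characterizations of strong regularity for variational inequalities over polyhedral convex sets. SIOPT 6 (1996), 1087–1105.

[FK16] Fyodorov, Khoruzhenko: Nonlinear analogue of the May–Wigner instability transition. PNAS 113 (2016), 6827–6832.

[GO16] Gfrerer, Outrata: On Lipschitzian properties of implicit multifunctions. SIOPT 26 (2016), 2160–2189.

[GO17] Gfrerer, Outrata: On the Aubin property of a class of parameterized variational systems. MMOR 86 (2017), 443–467. See also their presentation *On the Aubin property of solution maps to parameterized variational systems*.

[G88] Gordon: On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. Lecture Notes in Math. 1317 (1988), 84–106.

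[GST04] Gowda, Sznajder, Tao: Some P-properties for linear transformations on Euclidean Jordan algebras. Linear Algebra Appl. 393 (2004), 203–232.

[MS25] Ma, Sun: The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

[M06] Mordukhovich: Variational Analysis and Generalized Differentiation I. Springer 2006.

[RS14] Rider, Sinclair: Extremal laws for the real Ginibre ensemble. Ann. Appl. Probab. 24 (2014), 1621–1651.

[TOH15] Thrampoulidis, Oymak, Hassibi: Regularized linear regression: a precise analysis of the estimation error. COLT 2015, 1683–1709.

[V66] Väisälä: Discrete open mappings on manifolds. Ann. Acad. Sci. Fenn. Ser. A I 392 (1966).
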